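\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathcal R}
\newcommand{\U}{\mathrm U}
\newcommand{\HH}{\mathcal H}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Tight Bounds on Polynomial-Time Regret\\ under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether minimax regret under logarithmic loss can be attained in polynomial time when the expert class is convex, maximum likelihood is easy, and the contexts are known in advance. The sequential entropy bound of Bilodeau, Foster and Roy is known to be loose for some classes. We show that it is nevertheless the limit of efficient prediction. For a class with minimax regret $R\ge1$ against adaptive contexts, a polynomial-time player attains the entropy bound, which is $\tilde O(R^{2/3}n^{1/3})$. If one-way functions exist, this exponent is optimal for every $R\ge n^{1/4}$, even on well-specified data. For example, there is a convex class with minimax regret at most $n^{1/2+\varepsilon}$ on which every efficient player suffers $\Omega(n^{2/3})$. The gap disappears when the experts are bounded away from $0$ and $1$. We also show that it is NP-hard to estimate the minimax regret polynomially more accurately than entropy does.
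\end{abstract}

\section{Introduction}

Sequential probability assignment underlies universal compression, portfolio selection and next-token prediction. On each round $t=1,\dots,n$, a \emph{player} sees a \emph{context} $x_t\in\X$ and announces a probability $\hat p_t\in[0,1]$. An outcome $y_t\in\{0,1\}$ is then revealed, and the player pays
\[
\ell(\hat p_t,y_t)=-y_t\log \hat p_t-(1-y_t)\log(1-\hat p_t).
\]
The \emph{regret} against a class of \emph{experts} $\F\subseteq[0,1]^{\X}$ is
\[
\sum_{t=1}^n\ell(\hat p_t,y_t)-\inf_{f\in\F}\sum_{t=1}^n\ell(f(x_t),y_t).
\]
The \emph{minimax regret} $\R_n(\F)$ is the least regret that a computationally unbounded player can guarantee when contexts and outcomes are both chosen adaptively.

\paragraph{Polynomial-Time Regret.}
\citet{bfr} bounded $\R_n(\F)$ in terms of the sequential entropy $\HH_\infty$. With the constants of \citet{lar}, their bound is
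\begin{equation}\label{eq:U}
\R_n(\F)\le \U_n(\F):=\inf_{\gamma>0}\big\{2n\gamma+\HH_\infty(\F,\gamma,n)\big\}.
\end{equation}
For entropy $\gamma^{-p}$ this gives $n^{p/(p+1)}$. The rate is tight for Lipschitz experts. For linear experts on the Hilbert ball, however, it gives $n^{2/3}$, while $\tilde O(\sqrt n)$ is achievable \citep{rs}. \citet{bfr} therefore asked for complexity measures that are tight for all classes, and they offered their nonconstructive bound as a target for algorithm design.

Finer measures have since been found. This paper asks: \emph{Can an efficient player attain the improvements over entropy that they promise, and can these improvements be computed?}

We study a setting that favors the player. The class is convex, linear functions can be optimized over it in polynomial time, and all contexts are revealed at the start. For Gaussian outcomes these conditions suffice. There the minimax strategy has density proportional to $\exp(-\mathrm{dist}(\cdot,\K)^2/2)$ for a convex set $\K$ of means \citep[see][]{mourtada}, and this density is log-concave. We show that binary outcomes behave differently.

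\subsection{Overview of Results}

Our main result constructs convex classes on which \eqref{eq:U} is loose by a polynomial factor, but no efficient player improves on it by more than a constant factor. The only assumption is that one-way functions exist. Conversely, \eqref{eq:U} can always be attained efficiently in this setting. Together these results determine the optimal efficient rate: for every $b\in[1/4,1)$,
\[
\text{minimax regret } n^{b}\qquad\text{corresponds to}\qquad\text{worst-case efficient regret } n^{\frac{1+2b}{3}}.
\]
If the experts are bounded away from $0$ and $1$, the minimax regret can instead be attained efficiently up to logarithmic factors. Small probabilities, which produce the rate $n^{p/(p+1)}$, are thus also what produces the computational gap.

Finally, entropy places the minimax regret between $\U_n^{3/2}/\sqrt n$ and $\U_n$, up to logarithmic factors and an additive constant. We show that it is NP-hard to tell the two ends of this interval apart, even for a class given by an explicit linear program.

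\subsection{Related Work}

Without contexts, the minimax strategy is normalized maximum likelihood \citep{shtarkov}. \citet{lar} extended this strategy, and the exact formula for its regret, to adaptive contexts. Entropy bounds were developed by \citet{cbl}, \citet{rs} and \citet{bfr}. \citet{whgs} attained such bounds with a Bayesian mixture over a cover, which is in general exponentially large. \citet{jpr} introduced sequential square-root entropy and showed that it determines the minimax rate when its exponent is at most $2$.

On the computational side, \citet{kv} used log-concave sampling to compete with all mixtures of an explicit list of experts. \citet{bhs} gave oracle-efficient algorithms for smoothed contexts, at rates above the minimax rate. \citet{blum} used one-way functions to separate efficient batch learning from efficient mistake-bound learning, and \citet{hk} proved lower bounds for players with an optimization oracle. Those two lower bounds concern bounded losses and players who do not see the future instances. When the contexts are known, an optimization routine often restores efficient learning \citep{kk,rss}.

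Two ideas in our construction are borrowed. Revealing pseudorandom keys in reverse order comes from \citet{blum}. Encoding a key so that it can be recovered from enough partial information appears in \citet{dgr}. The new step is to use the boundary of $[0,1]$ to make a convex class easy to optimize over without making its minimax regret large.

\subsection{Organization}

Section~\ref{sec:results} states the results and compares them with earlier bounds. Section~\ref{sec:lower} proves the lower bound for efficient players, and Section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:np} proves NP-hardness. Section~\ref{sec:disc} lists what remains open. Two elementary lemmas are proved in the appendix.

\section{Preliminaries}

\paragraph{Tractable Convex Classes.}
We consider sequences of classes $\F_n\subseteq[0,1]^{\X_n}$ indexed by the horizon, with $|\X_n|\le\mathrm{poly}(n)$. We call the sequence \emph{tractable} if two conditions hold. First, each $\F_n$ is a rational polytope whose vertices have polynomial bit length. Second, a single polynomial-time algorithm, given a polynomial-length description of $\F_n$, returns an exact maximizer over $\F_n$ of any rational linear function. The ellipsoid method then gives polynomial-time separation and convex optimization, including maximum likelihood to any desired precision \citep{gls}.

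\paragraph{Efficient Players.}
An \emph{efficient player} is a randomized circuit of size $\mathrm{poly}(n)$. It receives the description of $\F_n$, the entire sequence $x_{1:n}$ and the past outcomes, and it returns a rational forecast. The players we construct are uniform algorithms. The minimax regret $\R_n$ always refers to the harder game in which contexts are chosen adaptively.

\paragraph{Sequential Entropy.}
A tree $\mathbf x$ of depth $n$ assigns a value $x_t(y)$ to each prefix $y_{1:t-1}$. A set $V$ of real-valued trees covers $\F$ on $\mathbf x$ at scale $\gamma$ if, for each $f\in\F$ and each path $y$, some $v\in V$ satisfies $\max_t|f(x_t(y))-v_t(y)|\le\gamma$. The entropy $\HH_\infty(\F,\gamma,n)$ is the supremum over $\mathbf x$ of the logarithm of the smallest such $|V|$. It is at most the sup-norm entropy of $\F$, and at least the $\ell_\infty$ entropy of $\F$ on any fixed sequence $x_{1:n}$.

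A tree is \emph{$\gamma$-shattered} if there is a real-valued tree $\mathbf s$ such that, for every path $y$, some $f\in\F$ has $f(x_t(y))\le s_t(y)$ whenever $y_t=0$ and $f(x_t(y))\ge s_t(y)+\gamma$ whenever $y_t=1$. Let $\mathrm{fat}_\gamma(\F)$ be the largest depth of such a tree. By \citet[Corollary 1]{rst}, for $\gamma\le1$,
\begin{equation}\label{eq:sauer}
\HH_\infty(\F,\gamma,n)\le \mathrm{fat}_\gamma(\F)\log(2en/\gamma).
\end{equation}

\paragraph{Pseudorandom Generators.}
One-way functions are understood to be secure against polynomial-size circuits. If they exist, then for every polynomial output length there is a polynomial-time map $G$ on $\{0,1\}^k$ whose output on a uniform seed is \emph{pseudorandom} \citep{hill}. That is, polynomial-size circuits distinguish it from a uniform string with advantage $k^{-\omega(1)}$.

\paragraph{Asymptotic Notation.}
We take $n$ sufficiently large. Implicit constants may depend on the fixed exponents $a$, $p$ and $\varepsilon$, and $\tilde O$ also hides powers of $\log n$.

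\section{Polynomial-Time Regret Bounds}\label{sec:results}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Assume that one-way functions exist, and fix $a\in(0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is a tractable sequence of convex classes with $\U_n(\F_n)=O(n^a)$ and
\[
\R_n(\F_n)=O(n^{b+\varepsilon}),\qquad b=\max\Big\{\frac a2,\ \frac{3a-1}{2}\Big\},
\]
on which every efficient player has expected regret $\Omega(n^a)$.
\item[(ii)] Write $a=\frac{p}{p+1}$. The same statement holds with $b=a\big(1-\frac1{\max\{2,\,2p+1\}}\big)$ for classes that also satisfy $\HH_\infty(\F_n,\gamma,n)=O(\gamma^{-p})$, uniformly in $n$ and $\gamma>0$.
\end{enumerate}
In both cases the context sequence is fixed, and the outcomes are drawn independently from a randomly chosen expert in $\F_n$.
\end{theorem}

The next result shows that efficient players need never lose more than this.

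\begin{theorem}\label{thm:upper}
Let $(\F_n)$ be a tractable sequence of convex classes, and put $R=\R_n(\F_n)+1$.
\begin{enumerate}
\item[(i)] An efficient player has expected regret at most $\U_n(\F_n)+O(1)$ on every sequence of contexts and outcomes. Moreover,
\begin{equation}\label{eq:UR}
\U_n(\F_n)=O\big(R^{2/3}n^{1/3}\log n\big),
\end{equation}
and \eqref{eq:UR} holds for arbitrary classes.
\item[(ii)] If all experts take values in $[\lambda,1-\lambda]$, an efficient player has expected regret $O(\lambda^{-1}R\log^2n)$ on every sequence.
\end{enumerate}
\end{theorem}

Letting $\varepsilon$ tend to zero in Theorem~\ref{thm:lower}(i) gives the optimal exponent.

\begin{corollary}\label{cor:law}
Assume that one-way functions exist, and let $b\in[1/4,1)$. Consider the exponents $c$ such that every tractable sequence of convex classes with $\R_n(\F_n)=O(n^b)$ has an efficient player with regret $O(n^c)$. Their infimum is $(1+2b)/3$.
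\end{corollary}

One might still hope to compute the minimax regret approximately, without attaining it. This fails as well, under a weaker assumption and for more explicit classes.

\begin{theorem}\label{thm:np}
Fix a rational $a\in[1/3,1)$ and a sufficiently small $\varepsilon>0$. Given $n$ in unary and a linear program describing a convex class $\F$ with $\U_n(\F)=\Theta(n^a)$, it is NP-hard to distinguish between
\[
\R_n(\F)\ge n^{a-\varepsilon}\qquad\text{and}\qquad \R_n(\F)\le n^{\frac{3a-1}{2}+\varepsilon}.
\]
\end{theorem}

By \eqref{eq:U} and \eqref{eq:UR}, these are the largest and smallest exponents compatible with $\U_n=\Theta(n^a)$. Hence, unless $\mathrm P=\mathrm{NP}$, no complexity measure that is tight for all classes can be evaluated in polynomial time, even to within a factor $n^{1/3-\varepsilon}$.

\subsection{Further Examples}

\begin{example}[The Hilbert Ball Rates]
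For $a=2/3$, Theorem~\ref{thm:lower}(i) gives entropy bound $O(n^{2/3})$ and minimax regret $O(n^{1/2+\varepsilon})$. These are the two rates of the Hilbert ball, where the algorithm of \citet{rs} attains the smaller one. On our class, the optimal efficient regret is $\Theta(n^{2/3})$.
\end{example}

\begin{example}[The Lipschitz Rates]
For $p=1$, Theorem~\ref{thm:lower}(ii) gives a class with entropy $O(1/\gamma)$ and minimax regret $O(n^{1/3+\varepsilon})$. This is the rate of Lipschitz experts on an interval that stay away from $0$ and $1$. The efficient regret is $\Theta(\sqrt n)$, the rate of unrestricted Lipschitz experts.
\end{example}

\subsection{Comparing to Previous Regret Bounds}

\citet[Example 1]{bfr} bound the minimax regret by $\tilde O(\mathfrak R_n^{2/3}n^{1/3})$, where $\mathfrak R_n$ is the sequential Rademacher complexity. Inequality \eqref{eq:UR} is the same estimate with the minimax regret in place of $\mathfrak R_n$. Corollary~\ref{cor:law} shows that its exponents describe the cost of efficiency exactly.

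In terms of the square-root entropy $\HH_{\rm sq}$, \citet[Theorem 2]{jpr} prove the bound
\[
\tilde O\Big(1+\inf_{\gamma>\gamma'>0}\Big\{n\gamma'+\sqrt n\int_{\gamma'}^{\gamma}\sqrt{\HH_{\rm sq}(\alpha)}\,d\alpha+\HH_{\rm sq}(\gamma)\Big\}\Big).
\]
On our classes this is $\tilde O(n^{b+\varepsilon})$. Indeed, the family $\G$ of Section~\ref{sec:minimax} is a square-root cover at scale $\rho\sqrt\nu+\sqrt{3/n}$, and $\HH_{\rm sq}(\alpha)=O(|\X|\log(2/\alpha))$ at finer scales. So, unlike \eqref{eq:U}, the square-root entropy bound cannot be attained efficiently for all tractable convex classes if one-way functions exist.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The proof rests on one property of the log loss. In $1/\delta$ rounds, changing a probability from $0$ to $\delta$ conveys a constant amount of information. The same change starting from a much larger probability conveys almost none.

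Each expert will be the sum of a \emph{level} and a \emph{payload} of height $\delta$, and the contexts will be divided into phases. In each phase, the zeros of the level encode a seed. The payload is a pseudorandom string generated from the seed of the \emph{next} phase. An unbounded player soon identifies all the seeds, while an efficient player pays for every payload.

To make optimization easy, we let an expert leave the chain of seeds at any phase and use arbitrary payloads from then on. In exchange, its later levels must stay away from zero at almost all contexts, so those payloads add little to the minimax regret. A linear objective can favor staying on the chain only if it reveals the corresponding seed.

\subsection{The Class}

The parameters are integers $k,r,T$, a power of two $L$, and rationals $1/n\le\delta\le\mu\le1/8$. Put $K=2k+1$ and $J=L^2$, and assume $2K\le L\le n$ and $J\le 2^k$. We choose the parameters in Section~\ref{sec:param}.

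\paragraph{The Code.}
We need a code that can be list decoded from erasures. A standard random construction suffices.

\begin{lemma}\label{lem:code}
There is a linear map $\Enc:\mathbb F_2^k\to\mathbb F_2^L$ such that, for any $K$ coordinates and any values prescribed on them, at most $J$ seeds $s$ have $\Enc(s)$ taking those values.
\end{lemma}

\begin{proof}
Choose the $L$ coordinate functionals independently and uniformly. If the property fails, some $K$ of them vanish on a subspace of dimension $h=2\log_2L$. This has probability at most $2^{kh}L^K2^{-hK}=L^{2k-K}=1/L$.
\end{proof}

The matrix of $\Enc$ is part of the description of the class. We view codewords as points of $[0,1]^L$. Write $\|u\|_{01}=\min\{u,1-u\}$ for $u\in[0,1]$, and define the \emph{decoy polytope}
\[
\D=\Big\{u\in[0,1]^L:\ \sum_{v=1}^L\Big(\frac1K-\|u_v\|_{01}\Big)_+\le1\Big\}.
\]
Each summand is a maximum of three affine functions, so $\D$ is convex and is described by a small linear program. For $u\in\D$, a set $V$ of $2K$ coordinates, and $\beta\in\{0,1\}^V$,
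\begin{equation}\label{eq:far}
\sum_{v\in V}|u_v-\beta_v|\ \ge\ 2K\cdot\frac1K-1\ =\ 1.
\end{equation}

\paragraph{Contexts and Experts.}
Let $\Z=([L]\times\{0,1\})^r$ and $\X=[T]\times\Z$. The first entry of a context is its phase. For $\xi=((v_1,\beta_1),\dots,(v_r,\beta_r))\in\Z$ and $u\in[0,1]^L$, let
\[
\lev(u,\xi)=\frac1r\sum_{l=1}^r|u_{v_l}-\beta_l|.
\]
This function is affine in $u$. If $u$ is binary, it vanishes for exactly $L^r$ values of $\xi$. A parameter $(u_j,z_j)_{j\le T}$, with $u_j\in[0,1]^L$ and $z_j\in[0,1]^{\Z}$, defines the expert
\begin{equation}\label{eq:expert}
f(j,\xi)=\mu\,\lev(u_j,\xi)+\delta\,z_j(\xi).
\end{equation}

Let $G=(G_0,G_1):\{0,1\}^k\to\{0,1\}^k\times\{0,1\}^{\Z}$ be a pseudorandom generator. Given $i\in[T]$ and a seed $s$, set $s_i=s$ and $s_j=G_0(s_{j+1})$ for $j<i$. Let $\A(i,s)$ be the set of parameters satisfying
\[
\begin{array}{lll}
u_j=\Enc(s_j),& z_j=G_1(s_{j+1})&\text{for }j<i,\\[2pt]
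u_j=\Enc(s_j),& z_j\text{ arbitrary}&\text{for }j=i,\\[2pt]
u_j\in\D,& z_j\text{ arbitrary}&\text{for }j>i.
\end{array}
\]
Let $\A(0)$ be the set in which every $u_j\in\D$ and every $z_j$ is arbitrary. The class $\F$ is the image under the affine map \eqref{eq:expert} of the convex hull of all these sets. It is a polytope whose vertices have polynomial bit length.

Rounding the coordinates of the $u_j$ and $z_j$ gives a sup-norm cover, so
\begin{equation}\label{eq:entropy}
\HH_\infty(\F,\gamma,n)\le TL\log\lceil\mu/\gamma\rceil+|\X|\log\lceil\delta/\gamma\rceil .
\end{equation}

\subsection{Linear Optimization}

\begin{lemma}\label{lem:decode}
Given a rational $c\in\mathbb R^L$, one can compute in polynomial time a list that contains every seed $s$ with $\langle c,\Enc(s)\rangle>\max_{u\in\D}\langle c,u\rangle$.
\end{lemma}

\begin{proof}
Let $\beta_v=\mathbf 1\{c_v>0\}$. Sort the coordinates by decreasing $|c_v|$. Split them into consecutive groups $C_1,\dots,C_q$ of size $K$ and a remainder $C_{q+1}$ of smaller size.

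The point that equals $\beta$ on $C_1$, and is at distance $1/K$ from $\beta$ in every other coordinate, lies in $\D$. So any codeword $w$ as in the statement satisfies
\[
\sum_{v:\,w_v\ne\beta_v}|c_v|\ <\ \frac1K\sum_{v\notin C_1}|c_v|\ \le\ \sum_{l=1}^q\min_{v\in C_l}|c_v|.
\]
Hence $w$ agrees with $\beta$ on all of $C_l$ for some $l\le q$. For each $l$, Gaussian elimination lists the seeds with this property, and by Lemma~\ref{lem:code} there are at most $J$ of them.
\end{proof}

We now show that $\F$ is tractable. Up to an additive constant, a linear function of $f$ is a linear function of the parameters. Let $c_j$ be its vector of coefficients on $u_j$. Each of the sets $\A(0)$ and $\A(i,s)$ is a product of points, cubes and copies of $\D$, so we can optimize over any one of them in polynomial time.

Among these sets, take one that attains the overall maximum and has the smallest index $i$. Suppose that it is $\A(i,s)$ with $i\ge1$. Replacing $u_i$ by any point of $\D$ maps $\A(i,s)$ into $\A(i-1,G_0(s))$, or into $\A(0)$ if $i=1$. By minimality of $i$,
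\[
\langle c_i,\Enc(s)\rangle>\max_{u\in\D}\langle c_i,u\rangle .
\]
It therefore suffices to examine $\A(0)$ and, for each $i$, the seeds that Lemma~\ref{lem:decode} lists for $c_i$. This algorithm only ever evaluates $G$ in the forward direction.

\subsection{Minimax Regret}\label{sec:minimax}

We use covers with small \emph{relative} error. The following lemma is proved in Appendix~\ref{app:relative}.

\begin{lemma}\label{lem:relative}
Let $\X$ be finite, $1/n\le\nu\le1/4$ and $0<\rho\le1$. Let $\F,\G\subseteq[0,\nu]^{\X}$, with $\G$ finite. Suppose that for each $f\in\F$ some $h\in\G$ satisfies $h\le f\le(1+\rho)h+3/n$. Then
\[
\R_n(\F)\le\log|\G|+O\big(1+\rho\sqrt{\nu n|\X|}\big).
\]
\end{lemma}

Fix $f\in\F$, and write its parameter $(u_j,z_j)_j$ as a finite convex combination of points of the sets $\A(0)$ and $\A(i,s)$. Let $w_j(s)$ be the total weight of the points that have index $i\ge j$ and $j$th seed $s_j=s$. In particular, $w_{T+1}\equiv0$. Let $S_j$ consist of the $J$ seeds with the largest $w_j(s)$, and put
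\[
\theta_j=1-\sum_{s\in S_j}w_j(s).
\]
We make three observations about $\theta_j$.

\emph{First, $\theta_j$ rarely doubles.} A point counted by $w_{j+1}(s)$ is also counted by $w_j(G_0(s))$, and $|G_0(S_{j+1})|\le J$. Hence $\theta_j\le\theta_{j+1}$. Call phase $j$ \emph{bad} if $\theta_{j+1}>2\theta_j+1/n$. The nondecreasing quantity $\theta_j+1/n$ more than doubles at each bad phase, so there are at most $\log_2(n+1)$ bad phases.

\emph{Second, $\theta_{j+1}$ bounds the unexplained payload.} Every point counted by $w_{j+1}(s)$ has payload $G_1(s)$ in phase $j$. Thus, coordinatewise,
\begin{equation}\label{eq:payload}
\bar z_j\le z_j\le\bar z_j+\theta_{j+1},\qquad\text{where }\ \bar z_j=\sum_{s\in S_{j+1}}w_{j+1}(s)\,G_1(s).
\end{equation}

\emph{Third, $\theta_j$ bounds most levels from below.} Let
\[
V_j=\big\{v\in[L]:\ \|u_{j,v}\|_{01}<\theta_j/(2K)\big\}.
\]
We claim that $|V_j|<2K$. Otherwise, take $V\subseteq V_j$ of size $2K$, and let $\beta\in\{0,1\}^V$ be the rounding of $u_j$ on $V$. The affine function $u\mapsto\sum_{v\in V}|u_v-\beta_v|$ is less than $\theta_j$ at $u_j$. On the other hand, it is at least $1$ on $\D$ by \eqref{eq:far}, and at least $1$ at every codeword that disagrees with $\beta$. At most $J$ seeds have codewords agreeing with $\beta$, and their total weight is at most $1-\theta_j$. So the function is at least $\theta_j$ at $u_j$, a contradiction.

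Call a context $(j,\xi)$ \emph{exceptional} if phase $j$ is bad, or if all $r$ coordinates named by $\xi$ lie in $V_j$. The number of exceptional contexts is at most
\[
N_{\rm exc}=(2L)^r\log_2(n+1)+T(4K)^r.
\]
Define $g=f$ at exceptional contexts, and $g(j,\xi)=\mu\,\lev(u_j,\xi)+\delta\bar z_j(\xi)$ at the others. At a context that is not exceptional, $\lev(u_j,\xi)\ge\theta_j/(2Kr)$ and $\theta_{j+1}\le2\theta_j+1/n$. By \eqref{eq:payload}, at every context,
\[
g\le f\le(1+\rho)g+\frac1n,\qquad\text{where }\ \rho=\frac{4Kr\delta}{\mu}.
\]

The function $g$ has a short description. The sets $S_j$, the sets $V_j$ and the list of bad phases take at most $T(Jk+L+1)$ bits. Given these, $g$ is determined by at most $TL+TJ+N_{\rm exc}$ numbers in $[0,1]$: the vectors $u_j$, the weights on the sets $S_j$, and the exceptional values. Rounding these numbers to precision $1/(4nJ)$ changes $g$ by at most $1/(2n)$. Subtracting $1/(2n)$ and taking the positive part then gives a function $h\ge0$ with $g-1/n\le h\le g$.

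Let $\G$ be the set of all functions $h$ obtained in this way. If $\rho\le1$, Lemma~\ref{lem:relative} applies with $\nu=2\mu$ and yields
\begin{equation}\label{eq:minimax}
\R_n(\F)=O\Big(\big(TL^2k+T(4K)^r+(2L)^r\big)\log^2n+Kr\delta\sqrt{n|\X|/\mu}\Big).
\end{equation}

\subsection{Regret of Efficient Players}

We will take $m=\lfloor n/|\X|\rfloor$, $\delta=1/m$ and $k=n^{\Omega(1)}$. The context sequence runs through the phases in increasing order. Within a phase it runs through $\Z$ in a fixed order, and repeats each context for a \emph{block} of $m$ rounds. Any remaining rounds use a fixed context.

Draw $s_{T+1}$ uniformly and put $(s_j,\sigma_j)=G(s_{j+1})$ for $j=T,\dots,1$. Let $f^*$ be the expert with $u_j=\Enc(s_j)$ and $z_j=\sigma_j$. Its parameter lies in $\A(T,s_T)$. Given $f^*$, draw the outcomes independently with means $f^*(x_t)$.

Fix an efficient player, and draw its coins at the start. Its expected regret is at least its expected excess loss over $f^*$. By the chain rule, the latter is at least the sum over blocks of the expected KL divergence from the true law of the block to the player's conditional law for it.

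Call the block $(j,\xi)$ \emph{open} if $\lev(\Enc(s_j),\xi)=0$. In an open block, the all-zero outcome has probability $1$ if $\sigma_j(\xi)=0$, and probability $(1-\delta)^m\le1/e$ if $\sigma_j(\xi)=1$. Let $\pi$ be the player's conditional probability of the all-zero outcome. It can be computed before the block starts, by running the player on $m$ hypothetical zeros. Guess that $\sigma_j(\xi)=0$ if $\pi\ge2/3$, and that $\sigma_j(\xi)=1$ otherwise. If the block is open and the guess is wrong, then $\pi$ is off by more than $1/4$. By Pinsker's inequality, the KL divergence of the block is then at least $1/8$.

It remains to count wrong guesses. A hybrid argument over the at most $T=\mathrm{poly}(k)$ applications of $G$ shows that each pair $(s_j,\sigma_j)$ is pseudorandom. Consider the following polynomial-size test on a candidate pair $(s_j,\sigma_j)$:
\begin{enumerate}
\item Compute the parameters of all earlier phases from $s_j$.
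\item Sample the outcomes before block $(j,\xi)$, up to negligible sampling error.
\item Run the player, and accept if the block is open and the guess is wrong.
\end{enumerate}
Neither the guess nor the openness of the block uses the bit $\sigma_j(\xi)$. On a uniform pair, the test therefore accepts with half the probability that the block is open. Each seed opens exactly $L^r$ blocks, so these acceptance probabilities sum to $TL^r/2$ over all $(j,\xi)$. On the true pairs, each probability changes by $k^{-\omega(1)}$, and there are at most $n$ blocks. Hence the expected regret is at least
\begin{equation}\label{eq:hard}
\frac{TL^r}{16}-o(1)=\frac{|\X|}{2^{r+4}}-o(1).
\end{equation}

\subsection{Choosing the Parameters}\label{sec:param}

Let $p=a/(1-a)$, and assume without loss of generality that $\varepsilon$ is small in terms of $a$. In both parts of the theorem, $a/2\le b<a$. Choose a constant integer $r\ge 8(1+1/p)/\varepsilon$, and set
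\[
k=\lceil n^{\varepsilon/(4r)}\rceil,\qquad T=\lceil n^{a-b}\rceil,\qquad L=\Theta(n^{b/r}).
\]
Then $|\X|=\Theta(n^a)$ and $\delta=\Theta(n^{a-1})$, so \eqref{eq:hard} is $\Omega(n^a)$. Taking $\gamma=\delta$ in \eqref{eq:entropy} gives $\U_n(\F)=O(n^a)$.

Each of $L^2$, $L^{1/p}$ and $(4K)^r$ is $O(n^{\varepsilon/4})$, and $T=O(n^b)$. So the first term of \eqref{eq:minimax} is $O(n^{b+\varepsilon})$. Since $n\delta=\Theta(|\X|)$, the second term is $O(Kn^a\sqrt{\delta/\mu})$.

For part (i), take $\mu=1/8$. The second term is then $O(Kn^{(3a-1)/2})=O(n^{b+\varepsilon})$.

For part (ii), take $\mu=\Theta((TL)^{-1/p})$. Since $\delta=\Theta(n^{-a/p})$, we have $\delta/\mu=\Theta(L^{1/p}n^{-b/p})$. The second term is $O(n^{a-b/(2p)+\varepsilon})$, which is $O(n^{b+\varepsilon})$ because $b\ge 2pa/(2p+1)$. Finally, $\log\lceil x\rceil=O(x^p)$ for all $x>0$, so \eqref{eq:entropy} is
\[
O\big((TL\mu^p+|\X|\delta^p)\,\gamma^{-p}\big)=O(\gamma^{-p}).
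\]
In both cases $\delta\le\mu\le 1/8$ and $\rho\le1$ for large $n$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $\K=\{(f(x_1),\dots,f(x_n)):f\in\F_n\}$. For $f\in\K$, write $P_f(y)=\prod_tf_t^{y_t}(1-f_t)^{1-y_t}$. Both players represent the outcomes as a degraded observation of $f$ plus continuous noise, and use normalized maximum likelihood in the continuous model.

\subsection{Attaining the Entropy Bound}

Let $B=\K+[-1-1/n,\,1/n]^n$. For a prefix $y\in\{0,1\}^t$, let $B_y$ be the set of $\zeta\in B$ such that, for all $s\le t$, we have $\zeta_s\ge0$ if $y_s=1$ and $\zeta_s\le0$ if $y_s=0$. Then $Q(y)=\vol(B_y)/\vol(B)$ defines a distribution on $\{0,1\}^n$, together with its marginals.

For a full sequence $y$ and any $f\in\K$, the set $B_y$ contains a box of volume $P_f(y)$. So the regret of $Q$ is at most $\log\vol(B)$. Covering $\K$ by cubes of radius $\gamma$ gives
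\[
\log\vol(B)\le\HH_\infty(\F_n,\gamma,n)+n\log(1+2\gamma+2/n).
\]
The regret is therefore at most $\U_n(\F_n)+2$.

Each $B_y$ is convex, lies in $[-2,2]^n$, contains a known cube of side $1/n$, and has a polynomial-time membership test. Its volume can thus be estimated in polynomial time with relative error $1/n$ and failure probability $n^{-3}$ \citep{dfk}. On each round, the player estimates the volumes for the two possible outcomes, normalizes them, and mixes in the uniform forecast with weight $1/n$. This adds $O(1)$ to the expected regret.

\subsection{Bounding Entropy by Minimax Regret}

The next lemma is a block argument of the kind used by \citet{rs} and \citet{jpr}. We prove it in Appendix~\ref{app:fat}.

\begin{lemma}\label{lem:fat}
If $1\le d\le\min\{n,\mathrm{fat}_\gamma(\F)\}$, then $\R_n(\F)=\Omega(\min\{d,\gamma\sqrt{nd}\})$.
\end{lemma}

Let $C$ be a large universal constant, and let $\gamma\ge CR/n$. The lemma with $d=n$ shows that $\mathrm{fat}_\gamma<n$. Applying it with $d=\mathrm{fat}_\gamma$ and using \eqref{eq:sauer} then gives
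\begin{equation}\label{eq:HR}
\HH_\infty(\F_n,\gamma,n)=O\Big(\Big(R+\frac{R^2}{n\gamma^2}\Big)\log n\Big).
\end{equation}
Since $R\le n$, we may take $\gamma=C(R/n)^{2/3}$. This proves \eqref{eq:UR} and completes part (i).

\subsection{Experts Away from the Boundary}

We may assume $\lambda\ge1/n$. Let $\phi$ be the density of $N(0,\sigma^2I_n)$ conditioned on $[-\lambda/2,\lambda/2]^n$, where $\sigma=\lambda/(4\sqrt{\log n})$. The conditioning event has probability at least $1-2/n$. Define
\[
\psi(\zeta)=\sup_{f\in\K}\phi(\zeta-f),\qquad S=\int\psi,\qquad Q(y)=\frac1S\int\psi(\zeta)P_\zeta(y)\,d\zeta .
\]
The noise has independent mean-zero coordinates, so $\int\phi(\zeta-f)P_\zeta(y)\,d\zeta=P_f(y)$. Hence the regret of $Q$ is at most $\log S$.

Because $\K$ is convex, $\psi$ is log-concave, and so is the integrand for every marginal of $Q$. This integrand is evaluated by convex quadratic programming. Its support contains a known cube of side $\lambda$, and its logarithm is polynomially bounded on the support. Log-concave integration \citep{lv} therefore gives an efficient player, as in part (i).

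To bound $S$, we use the following inequality \citep{mcmullen,vitale}. For bounded $A\subseteq\mathbb R^n$ and a standard Gaussian vector $Z$,
\[
\log\int\sup_{f\in A}\frac{e^{-\|\zeta-f\|_2^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}\,d\zeta\ \le\ \frac1\sigma\,\mathbb E\sup_{f\in A}\langle Z,f\rangle .
\]
Put $\gamma_0=C\sqrt{R/n}$ and $\gamma_1=CR/n$. By \eqref{eq:HR}, $\K$ is a union of $e^{O(R\log n)}$ sets $A$ of $\ell_\infty$ radius $\gamma_0$. For each of them, Dudley's bound and \eqref{eq:HR} give
\[
\mathbb E\sup_{f\in A}\langle Z,f\rangle=O\Big(n\gamma_1+\sqrt n\int_{\gamma_1}^{\gamma_0}\sqrt{\HH_\infty(\F_n,\gamma,n)}\,d\gamma\Big)=O(R\log^{3/2}n).
\]
Summing the integrals over these sets shows that $\log S=O(\lambda^{-1}R\log^2n)$. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{sec:np}

Let $\alpha$ be the independence number of a graph on $N$ vertices. For every fixed $\eta>0$, it is NP-hard to distinguish $\alpha\ge N^{1-\eta}$ from $\alpha\le N^\eta$ \citep{hastad,zuckerman}. Take $\eta=\varepsilon/2$ and an integer $r\ge4/\varepsilon$. Put
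\[
\X=[N]^r,\qquad n=\lceil N^{r/a}\rceil,\qquad m=\lfloor n/|\X|\rfloor,\qquad\delta=1/m.
\]
Let $\F$ consist of the functions
\[
f(v_1,\dots,v_r)=\frac1{8r}\sum_{l=1}^ru_{v_l}+\delta\,z(v_1,\dots,v_r),
\]
where $z\in[0,1]^{\X}$, $u\in[0,1]^N$, and $u_v+u_{v'}\ge1$ for every edge $vv'$. This is a linear program of polynomial size.

At scale $\delta$ the entropy is $O(N\log n)$. At scales below $\delta/2$ it is at least $|\X|\log2$. Hence $\U_n(\F)=\Theta(n^a)$ for every graph.

Suppose first that $\alpha\ge N^{1-\eta}$. Let $u$ be $0$ on a maximum independent set and $1$ elsewhere. Then $f=\delta z$ at $\alpha^r$ contexts. Present each of these contexts $m$ times. In one such block, the all-zero outcome has probability $1$ under $z=0$, and the other outcomes have total probability at least $1-1/e$ under $z=1$. So the maximum likelihoods of all outcome sequences sum to at least $(2-1/e)^{\alpha^r}$. The probabilities assigned by a player sum to $1$, and minimax regret is nondecreasing in the horizon (Appendix~\ref{app:fat}). Therefore
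\[
\R_n(\F)\ge\alpha^r\log(2-1/e)\ge n^{a-\varepsilon}.
\]

Now suppose that $\alpha\le N^\eta$. For any feasible $u$, the set $V=\{v:u_v<1/2\}$ is independent. Let $g=f$ on $V^r$, and $g=\frac1{8r}\sum_lu_{v_l}$ elsewhere. Outside $V^r$ we have $g\ge1/(16r)$, so $g\le f\le(1+16r\delta)g$ everywhere. The function $g$ is described by $V$ and at most $N+\alpha^r$ real numbers. Rounding as in Section~\ref{sec: minimax-placeholder-none}\hspace{-0pt}\ref{sec:minimax} and applying Lemma~\ref{lem:relative} with $\nu=1/4$ gives
\[
\R_n(\F)=O\big((N+\alpha^r)\log n+\delta\sqrt{n|\X|}\big)\le n^{\frac{3a-1}2+\varepsilon}.
\]
This completes the reduction. \qed

\section{Discussion}\label{sec:disc}

Sequential entropy does not determine the minimax regret under log loss. For convex classes, however, it gives the bound that can always be attained efficiently when the contexts are known. In the worst case, improvements on it can be neither attained nor computed in polynomial time.

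Several questions remain. For $R<n^{1/4}$, our lower bound $R^{2-o(1)}$ does not match the upper bound $\tilde O(R^{2/3}n^{1/3})$, and we do not know whether regret $\mathrm{poly}(R,\log n)$ is always efficiently attainable. The classes in Theorem~\ref{thm:lower} depend on the horizon and are specified by an optimization algorithm. We do not know whether prediction is also hard for classes given by an explicit linear program, as in Theorem~\ref{thm:np}. Finally, it would be useful to identify the structure, present in the Hilbert ball, that lets an efficient player improve on entropy.

\appendix

\section{Additional Details for Proof of Theorem~\ref{thm:lower}}\label{app:relative}

\begin{proof}[Proof of Lemma~\ref{lem:relative}]
For $h\in\G$, put $h'=h+3/n$, so that $h'\le\min\{4\nu,3/8\}$. Consider forecasts of the form $(1+c)h'(x)$ with $c\in[0,\rho]$. They are at most $3/4$. The loss is convex in $c$. Its derivative has magnitude at most $1$ when $y=1$, and at most $16\nu$ when $y=0$.

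For each context, run a separate copy of adaptive online gradient descent on $c\in[0,\rho]$. The regret of one copy is $O(\rho\sqrt{\Gamma})$, where $\Gamma$ is the sum of its squared derivatives \citep{ms}. Let $N_1$ be the number of outcomes equal to $1$. By Cauchy--Schwarz, the total regret against any function $x\mapsto(1+c(x))h'(x)$ is
\[
O\Big(\rho\sqrt{|\X|\,(N_1+\nu n)}\Big).
\]

If $h$ covers $f$, there is such a function $\tilde f$ with $f\le\tilde f\le f+3/n$. Indeed, take $c=0$ where $f\le h'$, and $c=f/h'-1$ elsewhere. The total loss of $\tilde f$ exceeds that of $f$ by $O(1)$. This gives the required bound when $N_1\le6\nu n$.

When $N_1>6\nu n$, the constant forecast $2\nu$ does better than every $f\in\F$. It gains at least $\log2$ on each outcome $1$ and loses at most $4\nu$ on each outcome $0$.

The uniform Bayesian mixture of these $|\G|+1$ players adds $\log(|\G|+1)$ to the regret. All the bounds hold for every sequence, so they hold for adaptively chosen contexts.
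\end{proof}

\section{Additional Details for Proof of Theorem~\ref{thm:upper}}\label{app:fat}

Minimax regret is nondecreasing in the horizon. In an extra round, the adversary can choose an outcome to which the current best expert assigns at least as much probability as the player does.

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
Let $m=\lfloor n/d\rfloor$ and $0\le s\le1-\gamma$. For $1\le h\le m$, put
\[
\Delta_h=\Pr[\Bin(m,s+\gamma)\ge h]-\Pr[\Bin(m,s)\ge h]=m\int_s^{s+\gamma}\Pr[\Bin(m-1,q)=h-1]\,dq .
\]
Consider the values of $h$ for which $h-1$ is within $\sqrt m$ of the interval $[(m-1)s,\,(m-1)(s+\gamma)]$. There are at most $m\gamma+3\sqrt m$ of them. By Chebyshev's inequality, the corresponding $\Delta_h$ sum to at least $3m\gamma/4$. So some threshold $h$ satisfies
\[
\Delta_h\ge\tau:=\tfrac3{16}\min\{1,\gamma\sqrt m\}.
\]

The adversary descends a $\gamma$-shattered tree of depth $d$. At each node it repeats the context $m$ times. It moves to the upper child if the number of ones reaches the threshold for that node's value of $s$, and to the lower child otherwise.

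Give the upper edge the weight $\Pr[\Bin(m,s+\gamma)\ge h]$ and the lower edge the weight $\Pr[\Bin(m,s)<h]$. The two weights at each node sum to at least $1+\tau$. Under the expert that witnesses a path, the probability of following that path is at least the product of its weights. Hence the maximum likelihoods of all outcome sequences sum to at least $(1+\tau)^d$.

The probabilities that any player assigns to these sequences sum to $1$. On some sequence, its regret is therefore at least $d\log(1+\tau)=\Omega(\min\{d,\gamma\sqrt{nd}\})$.
\end{proof}

\end{document}
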